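# K+2 SUBJECTS PER ENVIRONMENT IDENTIFY A SHARED LATENT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-site studies often have many environments and few subjects in each. Suppose every environment applies its own unknown linear map to $K$-dimensional latent loadings with a shared law, and no subject is seen twice. With a bounded number of subjects per environment, none of the maps can be estimated consistently. We prove that $K+2$ subjects per environment nevertheless identify every generic loading density in a nonparametric class, up to one common linear map. The loadings need not be independent, and the maps may depend on the subjects they distort. The number $K+2$ is sharp for Hermite densities of every large even degree. Almost every such density is estimable at the parametric rate from $K+2$ subjects per environment, and has a continuum of indistinguishable alternatives with $K+1$. One label per source environment also identifies the Bayes predictor in a new environment from its unlabeled distribution. Genericity is necessary, since no fixed number of subjects identifies all densities.

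## 1 INTRODUCTION

Hospitals, scanners and sequencing batches observe a common population through different distortions. Adding environments is often easier than enlarging them. It therefore matters whether many small environments can replace one large one.

FIRE (Anonymous, 2027) models each environment as an unknown full-rank linear image of shared latent loadings. It recovers directions in one reference environment, assuming independent skewed loadings and a growing number of subjects there. Its authors note that a shared loading law gives them no guarantee of transport to other environments. They also show that, without loading constraints, extra environments cannot remove a common change of latent basis. This leaves open whether the change of basis is the only ambiguity, and how much data each environment must supply.

For generic laws it is the only ambiguity, and $K+2$ subjects per environment suffice. At FIRE's default $K=3$, this is five subjects. An unknown map can send any $K$ independent vectors to any others, so the first $K$ subjects are uninformative. The identifying information lies in the coordinates of two more subjects in the basis formed by the first $K$.

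Our contributions are: (1) nonparametric identification from $K+2$ subjects per environment; (2) a matching impossibility result at $K+1$, and a parametric rate at $K+2$, for Hermite densities; and (3) a transport guarantee for arbitrary label mechanisms. We also treat independent loadings and show that genericity cannot be removed.

## 2 RELATED WORK

**Identifiability from unpaired environments.** FIRE and Sturma et al. (2023) build on linear independent component analysis (Comon, 1994). Gulrajani & Hashimoto (2022) identify linear domain maps from asymmetry of the distribution. Syrota et al. (2026) prove generic symmetry breaking for unpaired alignment on manifolds. Xu et al. (2026) identify dependent components from domain-specific rescalings. These results use population quantities of individual environments, which are unavailable here. The last step of our transport argument is the symmetry-breaking principle of this literature.

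**Reconstruction from small samples.** The maps are incidental parameters in the sense of Neyman & Scott (1948). Recovering a law from a maximal invariant of a small sample is the classical problem of reconstructing a type (Kagan et al., 1973). For scalar location, three observations suffice when the characteristic function has no zeros (Kotlarski, 1967). Zinger & Kagan (1976) and Small (1983) study types on the line, and Rukhin (1975) treats compact groups and plane motions. Obenchain (1971) derives multivariate affine maximal invariants. Boutin et al. (2021) reconstruct generic Gaussian mixtures from distance distributions. We know of no earlier sharp sample size for generic laws under $\mathrm{GL}_K$ with $K\ge2$. General results on grouped observations assume finitely many components (Vandermeulen & Scott, 2019) or a completeness condition on the mixing law (Bergenstråhle et al., 2026). We place no condition on the law of the maps.

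**Generic orbit recovery.** Solving successively for blocks of coefficients is called frequency marching in orbit recovery for compact groups (Bandeira et al., 2023). Defining genericity by algebraic independence, and reducing uniqueness to a classification of linear symmetries, follows rigidity theory (Gortler et al., 2019). Marching normally needs an identified initial block. We replace that requirement by a count of transcendence degrees.

## 3 METHOD

### 3.1 Problem Setup and Notation

Fix a known $K\ge2$. Environment $e\in\{1,\dots,E\}$ contains $n$ subjects, observed as

$$u_{ie}=C_ex_{ie}+\varepsilon_{ie},\qquad i=1,\dots,n. \tag{1}$$

Here $x_{ie}\in\mathbb R^K$ are loadings and $C_e\in\mathbb R^{d\times K}$ has rank $K$. In FIRE's notation, $C_e=A_eD$. A subject may also carry a label $y_{ie}$ in any measurable space.

**Assumption 1** (Shared population, unrestricted maps). Environments are i.i.d. Within each, the pairs $(x_{ie},y_{ie})$ are i.i.d., and $x_{ie}$ has density $f$. The map $C_e$ has an unknown law and may depend on these subjects. The noise is i.i.d. $\mathcal N(0,\sigma^2I)$, independent of everything else. Either $\sigma\ge0$ is known or $d>K$.

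Dependence of $C_e$ on the subjects allows, for example, site-wise whitening of the signal. Write $g_\#f$ for the density of $gx$. We call $f$ **$n$-identified in a class** if every density in that class that can generate the same observation law, for some choices of the maps, equals $g_\#f$ for some $g\in\mathrm{GL}_K(\mathbb R)$.

Let $\mathcal P$ consist of the bounded densities that are $C^\infty$ near the origin and satisfy $\int e^{t|x|}f<\infty$ for some $t>0$. Call $f\in\mathcal P$ **generic** if its moments of order at least two and its Taylor coefficients at the origin are jointly algebraically independent over $\mathbb Q$. Arbitrarily small random smooth perturbations make a density generic almost surely, and can preserve its mean (Lemma 8).

Let $\gamma$ be the standard Gaussian density. For even $L$, the **Hermite densities** are

$$\mathcal H_L=\Big\{p\gamma:\ p\text{ a polynomial},\ \deg p\le L,\ p\ge0,\ \textstyle\int p\gamma=1\Big\}.$$

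This is a compact convex body in a finite-dimensional affine space, where "almost every" refers to Lebesgue measure. The union of these classes is dense among all densities in $L^1$, as one sees by approximating $\sqrt{f/\gamma}$ with polynomials in $L^2(\gamma)$. Such expansions are a standard sieve (Gallant & Nychka, 1987).

### 3.2 Row-Space Expansion

**Population object.** The row space of $[x_1,\dots,x_n]$ is unchanged by $C_e$. Its law $\mathcal R_n(f)$ is exactly the information that survives unrestricted maps (Lemma 6). For $n=K+2$, put $X=[x_1,\dots,x_K]$, $c=X^{-1}x_{K+1}$ and $c'=X^{-1}x_{K+2}$. The row space is that of $[I,c,c']$, and $(c,c')$ has density

$$F(c,c')=\mathbb E\big[\det(X)^2f(Xc)f(Xc')\big]. \tag{2}$$

Each of the two extra subjects contributes a Jacobian $|\det X|$, so their product is a polynomial.

**Shells.** Let $J_a$ be the degree-$a$ homogeneous Taylor term of $f$ at zero. Let $M_r$ be the functional $h\mapsto\mathbb E h(x)$ on forms of degree $r+2$. We call $J_a$ and $M_r$, for $a,r\ge0$, the *shells* of $f$. Their coordinates in monomial bases are the numbers in the definition of genericity.

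A *tuple* is a list $(a,b;r_1,\dots,r_K)$ of nonnegative integers with $a+b=\sum_ir_i$. It defines the multilinear map

$$\Theta(J_a,J_b;M_{r_1},\dots,M_{r_K})=(M_{r_1}\otimes\cdots\otimes M_{r_K})\big[\det(X)^2J_a(Xc)J_b(Xc')\big]. \tag{3}$$

The functional acts on the part of degree $r_i+2$ in each column $x_i$. The value is a polynomial in $(c,c')$, determined by $F$ (Lemma 7).

**Recovery argument.** Equations (3) determine each high shell linearly from lower shells. A competing solution therefore adds only boundedly many independent parameters to those of the truth. On some long range of shells it adds none. There the two solutions differ by linear maps that preserve (3) identically, and we show that these maps come from $\mathrm{GL}_K$.

### 3.3 Theory Summary

**Theorem 1** (Nonparametric identification). Every generic $f\in\mathcal P$ is $(K+2)$-identified in $\mathcal P$.

The competing density need not be generic. Appendix B gives the proof.

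**Theorem 2** (Sharp threshold). There is $L_0(K)$ such that the following hold for even $L$.

(a) If $L\ge4$, almost every $f\in\mathcal H_L$ is not $(K+1)$-identified in $\mathcal H_L$. Uncountably many linearly inequivalent densities in $\mathcal H_L$ can generate the same observation law.

(b) If $L\ge L_0(K)$, almost every $f\in\mathcal H_L$ is $(K+2)$-identified in $\mathcal H_L$. For $\sigma=0$ and $n=K+2$, there is an estimator whose law does not depend on the maps and which satisfies, for almost every $f$,

$$\min_{g\in O(K)}\|\hat f-g_\#f\|_{L^1}=O_{\mathbb P}(E^{-1/2}).$$

Appendix C proves both parts.

**Corollary 3** (Transport). Let $f\in\mathcal P$ be generic, let $n=K+2$, and suppose one subject per source environment is labeled. Let a target environment follow (1) with the same subject law and a fixed unknown map $C_*$. Among models with loading density in $\mathcal P$, the source law and the unlabeled target law determine the law of $(x,y)$ and the map $C_*$, up to $x\mapsto gx$ and $C_*\mapsto C_*g^{-1}$. In particular, they determine the Bayes predictor in the target.

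Independent loadings satisfy algebraic relations, so they need a separate statement. Let $\mathcal P_\otimes$ consist of products $\prod_kf_k$ of centered, unit-variance densities, each with the regularity defining $\mathcal P$. Let $\mu_{k,j}$ be the $j$th moment of $f_k$, and let $\delta_{k,j}$ be the $j$th Taylor coefficient of $f_k/f_k(0)$.

**Proposition 4** (Independent loadings). Suppose $f\in\mathcal P_\otimes$, $f(0)>0$, and the numbers $\mu_{k,j}$ ($j\ge3$) and $\delta_{k,j}$ ($j\ge1$) are algebraically independent over $\mathbb Q$. Then $f$ is $(K+2)$-identified in $\mathcal P_\otimes$, up to signs and permutation of the coordinates.

**Proposition 5** (Genericity is necessary). For every $n$, the densities that are not $n$-identified in $\mathcal P$ are $L^1$-dense in $\mathcal P$.

Appendices D–F prove these three statements.

## 4 DISCUSSION

Learning the shared law and calibrating a particular environment have different requirements. Calibration needs many subjects from that environment, although they may be unlabeled. The shared law and its relation to the outcome can be identified from environments that are never calibrated. The basis ambiguity in FIRE's impossibility result remains, but it is common to all environments and cancels from prediction.

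## 5 LIMITATIONS

Sharpness is proved for Hermite densities. For generic members of the full class $\mathcal P$, our results place the threshold at $K+1$ or $K+2$.

The impossibility at $n\le K+1$ uses maps that depend on the subjects. If the maps are known to be independent of the subjects, it applies only to procedures invariant under a separate linear change in each environment. All positive results hold in either setting.

We give no nonparametric rate, useful bound on $L_0(K)$, or efficient algorithm. The model excludes additive site effects.

## 6 CONCLUSION

A generic shared law is determined by environments of $K+2$ unpaired subjects under arbitrary linear distortions. For Hermite densities of large degree, this is the exact threshold. Natural next questions are the affine model and the number of environments needed as $K$ grows.

## AI USE STATEMENT

An AI system developed the arguments and wrote this paper. The proofs have not been machine-checked.

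## REFERENCES

Anonymous. FIRE: Learning identifiable operators for multi-environment generalization. Submitted to ICLR, 2027.

A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, and A. S. Wein. Estimation under group actions: recovering orbits from invariants. *Applied and Computational Harmonic Analysis*, 66:236–319, 2023.

L. Bergenstråhle, S. Yeung-Levy, and E. Lundberg. Overlap matching: Learning to measure information from grouped observations. arXiv:2612.20361, 2026.

M. Boutin, K. King, and U. Walther. The shape of a Gaussian mixture is characterized by the probability density of the distance between two samples. arXiv:2111.10834, 2021.

P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36(3):287–314, 1994.

A. R. Gallant and D. W. Nychka. Semi-nonparametric maximum likelihood estimation. *Econometrica*, 55(2):363–390, 1987.

S. J. Gortler, L. Theran, and D. P. Thurston. Generic unlabeled global rigidity. *Forum of Mathematics, Sigma*, 7:e21, 2019.

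I. Gulrajani and T. Hashimoto. Identifiability conditions for domain adaptation. In *International Conference on Machine Learning*, 2022.

J. Harris. *Algebraic Geometry: A First Course*. Springer, 1992.

A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20(1):69–76, 1967.

J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16(1):1–32, 1948.

R. L. Obenchain. Multivariate procedures invariant under linear transformations. *Annals of Mathematical Statistics*, 42(5):1569–1578, 1971.

A. L. Rukhin. Invariant statistics and characterizations of probability distributions. *Teoriya Veroyatnostei i ee Primeneniya*, 20(3):596–609, 1975.

C. G. Small. Characterization of type from maximal invariant spectra. *Annals of Statistics*, 11(3):979–983, 1983.

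N. Sturma, C. Squires, M. Drton, and C. Uhler. Unpaired multi-domain causal representation learning. In *Advances in Neural Information Processing Systems*, 2023.

S. Syrota, A. Lopez I Serrano, J. Franck, and S. Hauberg. Identifiable alignment of unpaired representations. arXiv:2611.11460, 2026.

R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47(5):2704–2733, 2019.

H. Weyl. *The Classical Groups*. Princeton University Press, 1939.

D. Xu, L. Parkkonen, S. Magliacane, and A. Hyvärinen. Identifying dependent components from multi-domain linear mixtures. arXiv:2610.28330, 2026.

A. A. Zinger and A. M. Kagan. A note on the problem of reconstructing the type of a distribution. *Teoriya Veroyatnostei i ee Primeneniya*, 21(2):398–401, 1976.

## A REDUCTION TO SHELL EQUATIONS

**Lemma 6** (Surviving information). For $n>K$, two densities $f,f'$ can generate the same observation law if and only if $\mathcal R_n(f)=\mathcal R_n(f')$. The observation law also determines $\sigma$, and the joint law of the row space and any observed labels. For $n\le K$, any two densities can generate the same observation law.

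*Proof.* Let $n>K$. Suppose $d>K$ and two models with $\sigma>\sigma'$ have the same observation law. Cancel Gaussian characteristic functions. The second noiseless data matrix is then distributed as the first plus nondegenerate Gaussian noise. It has rank $\min(d,n)>K$ almost surely, a contradiction. Thus $\sigma$ is determined.

Gaussian convolution is injective on finite signed measures, so the joint law of the noiseless matrix and the labels is determined. That matrix has the same row space as the loadings.

Conversely, take $C_e=C_0X^{-1}$ for a fixed $C_0$, where $X$ contains the first $K$ loadings. The noiseless data are then a function of the row space. For $n\le K$, choose $C_e$ to send each $x_i$ to the $i$th column of $C_0$. □

**Lemma 7** (Expansion). If $f,f'\in\mathcal P$ and $\mathcal R_{K+2}(f)=\mathcal R_{K+2}(f')$, their shells give the same value of $\Theta$ on every tuple.

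*Proof.* Boundedness and smoothness near zero give $|f(z)-\sum_{a\le N}J_a(z)|\le C_N|z|^{N+1}$ on all of $\mathbb R^K$. All moments are finite, so near the origin

$$F(c,c')=\sum_{a+b\le N}\mathbb E\big[\det(X)^2J_a(Xc)J_b(Xc')\big]+O(|(c,c')|^{N+1}).$$

Two functions that agree almost everywhere and have such expansions have the same coefficients. The coefficient of $c^kc'^l$ inside the expectation has degree $k_i+l_i+2$ in $x_i$. Independence of the columns gives (3) with $r=k+l$. □

**Lemma 8** (Random densities are generic). Let $f_0\in\mathcal P$ be bounded away from zero on a ball $B$ around the origin. Let $\psi_1,\psi_2,\dots$ have dense span in

$$\Big\{\psi\in C_c^\infty(B):\textstyle\int\psi=0,\ \int x\psi=0\Big\}.$$

Let $\zeta_j$ be independent and uniform on $[-1,1]$. If $t_j>0$ decrease fast enough, then $f_0+\sum_jt_j\zeta_j\psi_j$ belongs to $\mathcal P$ and is generic almost surely.

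*Proof.* Fast decay ensures positivity and smooth convergence. Monomials and derivatives of the point mass at zero are linearly independent distributions on $B$. Hence any $m$ shell coordinates map the span of finitely many $\psi_j$ onto $\mathbb R^m$. Conditional on the other $\zeta_j$, these coordinates have a joint density. Each of the countably many nonzero rational polynomials therefore vanishes with probability zero. □

## B PROOF OF THEOREM 1 (NONPARAMETRIC IDENTIFICATION)

We work with arbitrary real sequences of shells $\theta=(J_a,M_r)$, which need not come from a density. Give $J_a$ the **level** $2a$ and $M_r$ the level $Kr$. In any tuple, the Taylor shells and the moment shells then have the same mean level.

A tuple is **simple** if $a\ne b$ and the $r_i$ are distinct. Write $\mathbf r=(r_1,\dots,r_K)$. For $0\le k\le\mathbf r$ with $|k|=a$, let $\Theta_k$ be the coefficient of $c^kc'^{\mathbf r-k}$ in $\Theta$. Let $J[k]$ be the coefficient of $x^k$ in $J$, and let $\mathrm{ev}_v$ denote evaluation at $v$. For a matrix $V=[v_1,\dots,v_K]$,

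$$\Theta_k(J_a,J_b;\mathrm{ev}_{v_1},\dots,\mathrm{ev}_{v_K})=\det(V)^2\,(J_a\circ V)[k]\,(J_b\circ V)[\mathbf r-k]. \tag{4}$$

Define $g\cdot J=J\circ g^{-1}$ and $(g\cdot M)(h)=M(h\circ g)$. Applying $g$ to every argument multiplies $\Theta$ by $\det(g)^2$. Thus $\Theta$ is preserved by every **symmetry**

$$J_a\mapsto\rho\,g\cdot J_a,\qquad M_r\mapsto\lambda\,g\cdot M_r,\qquad \rho^2\lambda^K\det(g)^2=1,$$

where $g,\rho,\lambda$ are real.

**Theorem 9** (Shell rigidity). There is $T_0(K)$ with the following property. Let $T_0\le T_*\le\infty$, and suppose $\theta,\theta'$ give the same value of $\Theta$ on every tuple. If the coordinates of $\theta$ of level at most $T_*$ are algebraically independent over $\mathbb Q$, then one symmetry carries $\theta'$ to $\theta$ on all these levels.

The proof uses three lemmas.

**Lemma 10** (Rank of one tuple). Let $s\ge0$ be an integer, and suppose all indices of a tuple are at least $Ks$. For any argument of $\Theta$, the others can be chosen so that the resulting linear map has rank at least $(s+1)^{K-1}$.

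*Proof.* By permuting columns or exchanging $c,c'$, it suffices to treat $J_a$ and $M_{r_1}$. Since $(K-1)s\le a\le|\mathbf r|-(K-1)s$, there is an integer vector $k^0$ with

$$|k^0|=a,\qquad (K-1)s\le k_1^0\le r_1,\qquad 0\le k_i^0\le r_i-s\quad(i\ge2).$$

For $j=(j_2,\dots,j_K)\in\{0,\dots,s\}^{K-1}$, put $k=k^0+(-|j|,j)$. Then $0\le k\le\mathbf r$ and $|k|=a$. Let $\ell(x)=x_1+\dots+x_K$.

For the argument $J_a$, take $V=I$ and $J_b=\ell^b$ in (4). The functionals $\Theta_k$ are nonzero multiples of the distinct coefficients $J_a[k]$.

For the argument $M_{r_1}$, take $M_{r_i}=\mathrm{ev}_{e_i}$ for $i\ge2$, $J_a=\ell^a$, and $J_b=x^\beta$ with $\beta=\mathbf r-k^0$. For $X=[z,e_2,\dots,e_K]$, the bracket in (3) is

$$z_1^2\Big(c_1\ell(z)+\sum_{i\ge2}c_i\Big)^a(c_1'z_1)^{\beta_1}\prod_{i\ge2}(c_1'z_i+c_i')^{\beta_i}.$$

Since $\beta_i\ge s\ge j_i$ for $i\ge2$, the coefficient $\Theta_k$ is a nonzero multiple of

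$$M_{r_1}\Big(z_1^{2+\beta_1}\,\ell(z)^{k_1^0-|j|}\prod_{i\ge2}z_i^{j_i}\Big).$$

These test forms are linearly independent, because $\ell,z_2,\dots,z_K$ are coordinates. □

Call a target shell **solvable from** a finite set of other shells, its *inputs*, if there is a family of tuples with two properties. First, each tuple uses the target once and otherwise only inputs. Second, the combined linear map on the target is injective whenever the input coordinates are algebraically independent over $\mathbb Q$.

**Lemma 11** (Marching).

(i) Fix $\kappa\in(0,1)$. Every shell of sufficiently large level $T$ is solvable from shells with levels between $\kappa T-o(T)$ and $(1+\kappa)T/2+o(T)$. For a Taylor target, the Taylor inputs have level $\kappa T+o(T)$.

(ii) For every shell and every $T$, that shell is solvable from shells of level greater than $T$.

*Proof.* Let the target space have dimension $m$. Take $N$ simple tuples containing the target, with pairwise disjoint inputs, each attaining rank at least $q$.

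Complexify the target space. It is an irreducible unitary representation of $U(K)$. Applying $g\in U(K)$ to the inputs of one tuple replaces its kernel $Z$ by $gZ$. For any subspace $Z'$, the orthogonal projections satisfy

$$\dim(gZ\cap Z')\le\operatorname{tr}(P_{gZ}P_{Z'}),\qquad \int_{U(K)}\operatorname{tr}(P_{gZ}P_{Z'})\,dg=\frac{\dim Z\,\dim Z'}m.$$

The equality is Schur's lemma. Choosing the inputs one tuple at a time, we obtain a common kernel of dimension at most $m(1-q/m)^N$.

If this number is below one, some $m\times m$ minor of the combined map is a nonzero rational polynomial in the inputs. It does not vanish at algebraically independent inputs, so the target is solvable.

We use the following families, indexed by $j=1,\dots,N$ and depending on an integer $r$.

- For the target $J_a$, set $r_i=r+Kj+i$ and $b=\sum_ir_i-a$.
- For the target $M_{r_1}$, set $r_i=r+Kj+i$ for $i\ge2$. Let $S_j=\sum_ir_i$, defined also for $j=0$. Set $a=\lfloor S_0/2\rfloor-j$ and $b=S_j-a$.

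For (i), take $N=\lceil\sqrt T\rceil$. In the first family take $r=\lfloor(1+\kappa)a/K\rfloor$. The Taylor inputs have level $\kappa T+o(T)$, and the moment inputs have level $(1+\kappa)T/2+o(T)$. In the second family take $r=\lfloor\kappa r_1\rfloor$. The moment inputs have level $\kappa T+o(T)$, and the Taylor inputs have level $(1+(K-1)\kappa)T/K+o(T)$. This is in the stated range because $K\ge2$.

For large $T$, the tuples are simple with disjoint inputs, and all indices are of order $T$. Since $m=O(T^{K-1})$, Lemma 10 bounds $q/m$ away from zero. Hence $m(1-q/m)^N\to0$.

For (ii), use $q=1$, fix $N$ with $m(1-1/m)^N<1$, and take $r$ large. □

**Lemma 12** (Linear preservers). Let $T$ be sufficiently large in terms of $K$. Suppose a real linear endomorphism $\Phi$ is given on each shell space with level in $(T,3T/2]$. Suppose these maps preserve $\Theta$ identically on every simple tuple in that range. Then they agree with one symmetry on all levels in $[1.1T,1.4T]$.

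*Proof.* Complexify all spaces. Each step uses tuples whose levels are within $O_K(1)$ of each other. We may therefore discard $O_K(1)$ levels at both ends of the range after each step.

*Step 1: Invertibility.* The elements of a shell space that annihilate a given simple tuple, for all values of the other arguments, form a $\mathrm{GL}_K$-invariant subspace. It is proper by Lemma 10, and hence zero by irreducibility. It contains $\ker\Phi$.

*Step 2: Recognizing point evaluations.* Use the tuple with $r_i=r+i-1$ and $b-a\in\{1,2\}$. It satisfies $a\ge r$ and $b\ge r+1$. Call a pair $(M,M')$ in its first two moment arguments *null* if $\Theta$ vanishes for all values of the remaining arguments. By Step 1, $\Phi$ preserves nullity in both directions.

Call $M$ *pure* if it is a multiple of some $\mathrm{ev}_v$. Equivalently, the form $\xi\mapsto M(\xi^{r+2})$ on covectors is a power of a linear form. We claim that every null pair has a pure member.

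Take $J_a=\xi^a$, $J_b=\eta^b$ and $M_{r_i}=\mathrm{ev}_{v_i}$ for $i\ge3$. The inequalities on $a,b$ allow a coefficient $\Theta_k$ with $k_1=r$ and $k_2=0$. Cancel its polynomial factor $\prod_{i\ge3}\xi(v_i)^{k_i}\eta(v_i)^{r_i-k_i}$. This gives the identity

$$(M\otimes M')\big[\det(x,z,v_3,\dots,v_K)^2\,\xi(x)^r\eta(z)^{r+1}\big]=0.$$

Restrict $\xi,\eta$ to the plane $W$ of covectors annihilating independent $v_3,\dots,v_K$. Let $A(\xi)$ and $B(\eta)$ be the Hessians of the binary forms of $M$ and $M'$ on $W$. The identity becomes

$$A_{11}B_{22}-2A_{12}B_{12}+A_{22}B_{11}=0.$$

This pairing is nondegenerate on the three-dimensional space of symmetric matrices. So one of the two families of Hessians spans at most a line. The three-row Hankel matrix of that binary form then has rank at most one. This condition characterizes powers of linear forms (the equations of the rational normal curve; Harris, 1992).

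Thus on each plane one of the two forms is a power. Being a power is a closed condition and the Grassmannian is irreducible, so the same form is a power on every plane. If it is nonzero, its projective zero set meets a general line in one point, and is therefore a hyperplane. The claim follows.

A linear space of pure elements has dimension at most one. The null partners of a non-pure element therefore form a space of dimension at most one. In contrast, $\mathrm{ev}_v$ with $v\ne0$ has the $K$-dimensional space of null partners $h\mapsto\partial_wh(v)$, because $\det(v,z,\dots)^2$ vanishes to second order at $z=v$.

Purity is thus characterized by nullity, and $\Phi$ preserves it in both directions on both shells. Also, for nonzero $v,w$, equation (4) shows that $(\mathrm{ev}_v,\mathrm{ev}_w)$ is null exactly when $v$ and $w$ are parallel.

*Step 3: Moment shells.* By Step 2, $\Phi$ induces an automorphism of the Veronese variety of pure elements, which is isomorphic to $\mathbb P^{K-1}$. It induces the same automorphism on consecutive shells. Every automorphism of $\mathbb P^{K-1}$ is projective linear (Harris, 1992). This one sends real points to real points, so a real matrix $g$ represents it.

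Every $\mathrm{ev}_v$ is now an eigenvector of $g^{-1}\Phi$. Its eigenvalue is continuous in $v\ne0$ and takes finitely many values, so it is constant. The evaluations span the shell space. Hence $\Phi M_r=\lambda_r\,g\cdot M_r$, with $\lambda_r$ real and nonzero.

*Step 4: Taylor shells.* By Step 3, applying $g^{-1}\Phi$ to the two Taylor arguments alone multiplies $\Theta$ by a nonzero constant. Fix $k$ in (4). For each $V\in\mathrm{GL}_K(\mathbb C)$, the functional $J\mapsto(J\circ V)[k]$ must be an eigenvector of the transpose of $g^{-1}\Phi$. These functionals form a connected family, and they span by irreducibility. As in Step 3, $\Phi J_a=\rho_a\,g\cdot J_a$.

*Step 5: Scalars.* Every simple tuple now satisfies $\rho_a\rho_b\det(g)^2\prod_i\lambda_{r_i}=1$. Suppose $J_a$ and $M_r$ have levels within $2K$ of each other. Complete them to a tuple by $r_1=r$ and $r_i=r+6+i$ for $i\ge2$. This tuple is simple, and remains so when $a$ and $r_1$ both increase by one. Therefore

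$$\lambda_{r+1}/\lambda_r=\rho_a/\rho_{a+1}.$$

These relations link all consecutive indices, so the ratios equal a single real $t\ne0$. Thus $\lambda_r=\lambda t^{r+2}$ and $\rho_a=\rho t^{-a}$. Replacing $g$ by $tg$ gives the required symmetry. □

*Proof of Theorem 9.* Apply Lemma 11(i) with $\kappa=1/5$ and $\kappa=9/10$. It gives $T_1$ such that every shell of level $T'>T_1$ is solvable from levels at most $2T'/3$, and also from levels in $(0.8T',T')$. Enlarge $T_1$ so that Lemma 12 applies to all $T\ge T_1$.

*Step 1: Linear dependence on the competitor.* Let $\mathbb F_T\subset\mathbb R$ be the field generated over $\mathbb Q$ by the coordinates of both $\theta$ and $\theta'$ of level at most $T$. Suppose $T\ge T_1$ and $3T/2\le T_*$.

For a shell $\theta_j$ with level in $(T,3T/2]$, the marching equations read $B\theta_j=B'\theta_j'$. Both matrices have entries in $\mathbb F_T$, and $B$ is injective. Applying a left inverse gives

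$$\theta_j=\Phi_j\theta_j',\qquad\text{with the entries of }\Phi_j\text{ in }\mathbb F_T. \tag{5}$$

*Step 2: A range where the competitor is generic.* Let $\nu(T)$ count the coordinates of one sequence up to level $T$, and set

$$\operatorname{exc}(T)=\operatorname{trdeg}_{\mathbb Q}\mathbb F_T-\nu(T).$$

This integer is nonnegative for $T\le T_*$, and $\operatorname{exc}(T_1)\le\nu(T_1)$. By (5), the field $\mathbb F_{3T/2}$ is generated over $\mathbb F_T$ by the $\nu(3T/2)-\nu(T)$ new coordinates of $\theta'$. Hence $\operatorname{exc}(3T/2)\le\operatorname{exc}(T)$. Equality holds exactly when those coordinates are algebraically independent over $\mathbb F_T$.

Take $T_0\ge(3/2)^{\nu(T_1)+1}T_1$. Equality must then hold for some $T=(3/2)^iT_1$ with $0\le i\le\nu(T_1)$. Fix this $T$.

*Step 3: Agreement on that range.* Every tuple in $(T,3T/2]$ satisfies $\Theta(\Phi\theta')=\Theta(\theta')$. This is a polynomial equation over $\mathbb F_T$ holding at an algebraically independent point, so it holds identically. By Lemma 12, after applying a symmetry to $\theta'$, the two sequences agree on $[1.1T,1.4T]$.

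*Step 4: Propagation.* A shell of level $T'\in(1.4T,T_*]$ is solvable from levels in $(0.8T',T')$, all of which exceed $1.1T$. Induction gives agreement on $[1.1T,T_*]$.

By Lemma 11(ii), each lower shell is solvable from finitely many shells above level $1.1T$. There are finitely many possible $T$, depending only on $K$. Choose $T_0$ above the levels of all these inputs. Then the lower shells agree as well. □

*Proof of Theorem 1.* Let $f'\in\mathcal P$ generate the same observation law. Lemmas 6 and 7 and Theorem 9, with $T_*=\infty$, give $g$ and $\lambda$ such that all moments of order at least two of $f-\lambda g_\#f'$ vanish.

The Fourier transform of this difference is real analytic, by the exponential moment condition. It is therefore a polynomial of degree at most one. It also tends to zero at infinity, so it is zero. Integration gives $\lambda=1$. □

## C PROOF OF THEOREM 2 (SHARP THRESHOLD)

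If $p'\gamma=g_\#(p\gamma)$ for polynomials $p,p'$, then $e^{(|gx|^2-|x|^2)/2}$ is a rational function. Hence $g$ is orthogonal. Linear equivalence classes in $\mathcal H_L$ are therefore $O(K)$-orbits.

**Lemma 13** (Polynomial likelihood). Represent the row space by its $n\times n$ orthogonal projection $\Pi$. For $p\gamma\in\mathcal H_L$, the law $\mathcal R_n(p\gamma)$ has a density $F_p$ relative to the uniform law. This density is a polynomial in the entries $\Pi_{ij}$, with each index occurring at most $L$ times in each monomial. It depends polynomially on $p$.

*Proof.* For Gaussian loadings the row space is uniform, and $F_p=\mathbb E_\gamma[\prod_ip(x_i)\mid\Pi]$. Write $\Pi=VV^\top$, where $V$ is $n\times K$ with rows $v_i$. By the polar decomposition of a Gaussian matrix, conditionally $x_i=Yv_i$. Here $Y$ has a fixed law with all moments, invariant under right multiplication by $O(K)$.

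Thus $F_p=\mathbb E\prod_ip(Yv_i)$ is an $O(K)$-invariant polynomial of degree at most $L$ in each $v_i$. Every $O(K)$-invariant polynomial of vectors is a polynomial in their inner products (Weyl, 1939). Apply this to each multihomogeneous component, and use $\langle v_i,v_j\rangle=\Pi_{ij}$. □

*Proof of (a).* For $n=K+1$, write $\Pi=I-ww^\top$ with $|w|=1$. Let $\mathcal S_L$ be the space of symmetric polynomials in $w\in\mathbb R^{K+1}$ that are invariant under $w\mapsto-w$ and have degree at most $L$ in each variable. By Lemma 13 and exchangeability, $F_p$ is the restriction of a member of $\mathcal S_L$ to the sphere.

Multiplication by $|w|^2-1$ embeds $\mathcal S_{L-2}$ in the kernel of restriction. All $F_p$ therefore lie in a space of dimension at most $\dim\mathcal S_L-\dim\mathcal S_{L-2}$.

This difference counts partitions of even size with at most $K+1$ parts and largest part $L$ or $L-1$. Delete that largest part. Since $L$ is even, we obtain each partition with at most $K$ parts, all at most $L$, exactly once, except those of odd size with largest part $L$.

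Among the exceptions are the partitions with one part $L$, one part in $\{1,3\}$, and $K-2$ parts in $\{0,2,4\}$. There are $2\binom K2$ of these. Consequently,

$$\dim\mathcal S_L-\dim\mathcal S_{L-2}\le\binom{L+K}{K}-K(K-1).$$

Polynomials $p$ of degree at most $L$ form a space of dimension $\binom{L+K}K$. Normalization removes one dimension on each side.

Almost every point of $\mathcal H_L$ is an interior point where $p\mapsto F_p$ attains its largest rank. By the constant rank theorem, the fiber there is locally a manifold of dimension at least $K(K-1)$. Orbits have dimension at most $K(K-1)/2$, so countably many cannot cover it. Lemma 6 completes the proof. □

*Proof of (b). Step 1: Independent coordinates.* Suppose $R+A+4\le L$. We claim that, over polynomials $p$ of degree at most $L$, the Taylor coefficients of $p\gamma$ through degree $A$ and its moments through degree $R+2$ can be prescribed freely.

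First choose $p_0$ of degree at most $A$ to match the Taylor coefficients. Then add $|x|^{2j}q$, where $2j\in\{A+1,A+2\}$ and $\deg q\le R+2$. This preserves those coefficients. It adjusts the moments freely, since the matrix $\int x^\alpha x^\beta|x|^{2j}\gamma$ is positive definite.

Consequently, for almost every $p\gamma\in\mathcal H_L$, the coordinates of $M_0,\dots,M_R,J_0,\dots,J_A$ are algebraically independent whenever $R+A+4\le L$. For almost every $p$, its homogeneous parts $p_L$ and $p_{L-1}$ are also coprime. Fix such a $p$, and let $p'\gamma\in\mathcal H_L$ have the same law $\mathcal R_{K+2}$.

*Step 2: Matching shells.* For large $L$, Theorem 9 applies with $T_*=L-4$. After a symmetry, the shells agree up to that level. Now use Lemma 11(i), with $\kappa=1/5$, twice.

A moment shell with level in $(L-4,4L/3]$ has inputs of level at most $0.8L+o(L)$. So these moment shells agree.

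A Taylor shell with level in $(L-4,2L+4]$ has moment inputs of level at most $1.2L+o(L)$ and Taylor inputs of level at most $0.4L+o(L)$. These inputs already agree. Their indices are at most $0.6L+o(L)$ and $0.2L+o(L)$ respectively, so Step 1 makes them algebraically independent. Hence the Taylor shells agree through degree $L+2$.

*Step 3: Matching densities.* For some $g$ and $\rho\ne0$, we now have

$$p'(gx)=\rho\,p(x)e^{Q(x)}+O(|x|^{L+3}),\qquad Q(x)=\tfrac12(|gx|^2-|x|^2).$$

The terms of degrees $L+2$ and $L+1$ give

$$Q\,(p_L+\tfrac12Qp_{L-2}+\cdots)=0,\qquad Q\,(p_{L-1}+\tfrac12Qp_{L-3}+\cdots)=0.$$

If $Q\ne0$, it divides both $p_L$ and $p_{L-1}$, which is impossible. Thus $g$ is orthogonal, and normalization gives $\rho=1$.

*Step 4: Rate.* For $\sigma=0$, we observe i.i.d. row spaces $\Pi_1,\dots,\Pi_E$. By Lemma 13, all $F_q$ lie in one finite-dimensional space of polynomials. Let $(h_j)$ be an orthonormal basis of it under the uniform law, and put

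$$\hat F=\sum_j\Big(\frac1E\sum_eh_j(\Pi_e)\Big)h_j.$$

Then $\mathbb E\|\hat F-F_p\|_2^2=O(1/E)$. Let $\hat f=\hat p\gamma$ minimize $\|F_q-\hat F\|_2$ over $q\gamma\in\mathcal H_L$. It satisfies $\|F_{\hat p}-F_p\|_2\le2\|\hat F-F_p\|_2$.

Almost every $p$ is identified, interior, and a point of largest rank. There the kernel of the differential of $q\mapsto F_q$ is the tangent space of the fiber, and the fiber is the orbit of $p$. Any $q$ near this orbit can be rotated so that $q-p$ is small and normal to it. Thus $\operatorname{dist}(q,O(K)p)\le C_p\|F_q-F_p\|_2$ near the orbit. Compactness and identification extend the bound to all of $\mathcal H_L$. Equivalence of finite-dimensional norms gives the stated rate. □

## D PROOF OF COROLLARY 3 (TRANSPORT)

By Theorem 1, after one change of latent basis, any competing model has the same loading density $f$. By Lemma 6, it has the same $\sigma$.

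*Labels.* Suppose subject 1 is labeled, and let $\varphi$ be bounded and measurable. By Lemma 6, the source law determines

$$\mathbb E\big[\varphi(y_1)\det(X)^2f(Xc)f(Xc')\big].$$

Expanding as in Lemma 7 gives (3) with its first moment argument replaced by $M_r^\varphi(h)=\mathbb E[\varphi(y)h(x)]$. The other arguments are shells of $f$, so Lemma 11(ii) determines every $M_r^\varphi$. The Fourier argument in the proof of Theorem 1 then determines $\mathbb E[\varphi(y)\mid x]f(x)$. This gives the law of $(x,y)$.

*Target map.* Suppose $C_*$ and $C_*'$ give the same target law. After deconvolution, $C_*x$ and $C_*'x$ have the same law. The two maps have the same range, so $C_*'=C_*g$ with $g_\#f=f$.

Put $\Sigma=\mathbb E xx^\top$, $v=\Sigma\nabla f(0)$ and $S=\Sigma\nabla^2f(0)$. We have $g\Sigma g^\top=\Sigma$, so $|\det g|=1$ and $f\circ g=f$ near zero. It follows that $gv=v$ and $gS=Sg$. By genericity, $v,Sv,\dots,S^{K-1}v$ is a basis. Hence $g=I$. □

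## E PROOF OF PROPOSITION 4 (INDEPENDENT LOADINGS)

Let $f'\in\mathcal P_\otimes$ generate the same observation law. The zero tuple gives $K!f(0)^2$, so $f'(0)=f(0)$. Divide all Taylor shells by this value.

In this appendix, assign level $j$ to the vectors $\delta_j=(\delta_{k,j})_k$ and $m_j=(\mu_{k,j+2})_k$. Then

$$J_j=\sum_k\delta_{k,j}x_k^j+\cdots,\qquad M_j=\sum_k\mu_{k,j+2}\,\mathrm{ev}_{e_k}+\cdots.$$

The omitted terms are polynomials in lower-level parameters of the same type. For $j\le3T/2$, they are affine in the parameters of level above $T$.

Let $x,z$ be independent with density $f$. Tuples with at most one, or at most two, nonzero moment indices determine

$$P(a,b)=\mathbb E\big[|x|^2J_a(x)J_b(x)\big],\qquad Q(r,s)=[c_1^rc_2^s]\ \mathbb E\big[|x\wedge z|^2J_{r+s}(c_1x+c_2z)\big],$$

where $|x\wedge z|^2=|x|^2|z|^2-\langle x,z\rangle^2$.

*Step 1: Marching.* The coefficient of $\mu_{k,a+b+2}$ in $P(a,b)$ is $\delta_{k,a}\delta_{k,b}$. The coefficient of $\delta_{k,r+s}$ in $Q(r,s)$ is

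$$\tbinom{r+s}{r}(K-1)\big(\mu_{k,r+2}\mu_{k,s}+\mu_{k,r}\mu_{k,s+2}+(K-2)\mu_{k,r}\mu_{k,s}\big).$$

For large $j$, use the $K$ pairs $(\lfloor j/2\rfloor-3i,\lceil j/2\rceil+3i)$, $1\le i\le K$, in each expression. The entries of each resulting $K\times K$ matrix are nonconstant polynomials in disjoint sets of parameters. Both matrices are therefore invertible for $f$. Induction gives, for large $T$ and $T<j\le3T/2$,

$$m_j=\Phi_jm_j'+\cdots,\qquad\delta_j=\Psi_j\delta_j'+\cdots.$$

The omitted terms are affine in competitor parameters of the same type with levels in $(T,j)$. All coefficients lie in the field $\mathbb F_T$ generated by both sets of parameters up to level $T$.

As in Theorem 9, the excess transcendence degree is nonnegative and nonincreasing along $T,3T/2,\dots$. It is eventually constant. So for arbitrarily large $T$, the competitor parameters in $(T,3T/2]$ are algebraically independent over $\mathbb F_T$, and we may compare their coefficients.

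*Step 2: Matching coordinates.* Put $\Delta_b=\operatorname{diag}(\delta_b)$, with $\Delta_0=I$. For $a$ and $a+b$ in this range, the coefficient of $\delta_a'\otimes m_{a+b}'$ in $P(a,b)$ gives

$$\Psi_a^\top\Delta_b\Phi_{a+b}=\Delta_b'.$$

The case $b=0$ gives $\Psi_a^\top=\Phi_a^{-1}$. Iterating the case $b=1$ gives $\Phi_{a+b}=\Delta_1^{-b}\Phi_a(\Delta_1')^b$.

Fix $a=\lfloor T\rfloor+1$. The case $b=2$ shows that $\Phi_a^{-1}\Delta_2\Delta_1^{-2}\Phi_a$ is diagonal. Since $\Delta_2\Delta_1^{-2}$ has distinct diagonal entries, $\Phi_a$ is a scaled permutation. Relabel the competitor's coordinates so that it is diagonal. Then $\Phi_{a+b}=\Phi_a\Lambda^b$, where $\Lambda=\Delta_1^{-1}\Delta_1'$.

*Step 3: Matching moments.* For $s\le T/3$, compare the coefficient of $\delta_{a+s}'\otimes m_a'$ in $Q(a,s)$. Since $\mathbb E[|e_k\wedge z|^2z_k^s]=(K-1)\mu_{k,s}$, we obtain

$$\Psi_{a+s}^\top\operatorname{diag}(\mu_{k,s})\,\Phi_a=\operatorname{diag}(\mu_{k,s}').$$

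Thus $\mu_{k,s}'=\Lambda_{kk}^{-s}\mu_{k,s}$. Taking $s=2$ gives $\Lambda_{kk}=\pm1$. The marginal moments through order $T/3$ therefore agree up to a signed permutation. One signed permutation works for arbitrarily large $T$. Moments determine densities in $\mathcal P$, which proves the claim. □

## F PROOF OF PROPOSITION 5 (GENERICITY IS NECESSARY)

Take $p\gamma\in\mathcal H_L$ such that no nonidentity orthogonal map fixes $p$. This holds whenever the linear part of $p$ is a cyclic vector for its quadratic part, so such densities are $L^1$-dense as $L$ varies. Put $z=x_1+ix_2$, choose an even $N>nL$, and define

$$p_\alpha=p+t\big(|z|^N+\operatorname{Re}(e^{i\alpha}z^N)\big),\qquad t>0.$$

These polynomials are nonnegative, and $\int p_\alpha\gamma$ does not depend on $\alpha$. The normalized densities tend to $p\gamma$ in $L^1$ as $t\to0$.

Average $\prod_{j=1}^np_\alpha(x_j)$ over a common rotation of the $z$-plane. Consider a term with $j_+$ factors $e^{i\alpha}z^N$ and $j_-$ conjugate factors. Its angular frequencies are within $nL$ of $(j_+-j_-)N$, so it survives only if $j_+=j_-$. The average is therefore independent of $\alpha$.

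Thus all these densities generate the same observation law when the environment maps include an independent uniform rotation of that plane. Any linear equivalence between two of them is orthogonal, by Appendix C. It must fix their common part $p$ of degree at most $L$, so it is the identity. Distinct phases modulo $2\pi$ therefore give inequivalent densities. □
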